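\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof for iterated fractional weighted Tikhonov]
{A short proof of order optimality for the iterated fractional weighted
Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Pang and Wang on the
iterated fractional weighted Tikhonov method for compact operators between
Hilbert spaces. With $m$ steps and fractional exponent $r\ge\frac12$, the
method is of optimal order for source conditions of order $0\le\sigma\le2m$,
as long as the ratio of the noise level $\delta$ to the source bound $E$ stays
bounded. The proof applies Bernoulli's inequality three times and gives
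explicit constants. It uses the parameter $\alpha=(\delta/E)^{2/(\sigma+1)}$,
which corrects the exponent printed in the original statement. For operators
with infinite dimensional range, we show that the printed choice fails when
$m\ge2$, and that the rate $\delta^{2m/(2m+1)}$ cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

Inverse problems in imaging and geophysics often take the form of a Fredholm
integral equation of the first kind. The solution of such an equation does not
depend continuously on the data, so it has to be regularized. A basic question
about any regularization method is how fast its error decays with the noise
level $\delta$.

For Tikhonov's method the best rate is $\delta^{2/3}$, and $m$ iterations raise
it to $\delta^{2m/(2m+1)}$; see \cite{EHN96}. Several variants of the method
have been studied. Klann and Ramlau \cite{KR08} raised the Tikhonov filter to a
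fractional power, and Hochstenbach and Reichel \cite{HR11} put a fractional
weight in the residual. Huckle and Sedlacek \cite{HS12} used penalties that
depend on the operator, which leads to the weighted-II filter. In
\cite{BBDS15}, Bianchi, Buccini, Donatelli and Serra-Capizzano proved order
optimality for the iterated fractional methods. In \cite{BD17}, Bianchi and
Donatelli analyzed operator dependent penalties and their iterated versions.
Pang and Wang \cite{PW25} then combined a fractional power $r$, a weighted-II
penalty of degree $l$ and $m$ iterations. Their main result
\cite[Theorem 3.5]{PW25} identifies the filter of this method and asserts its
order optimality.

Their proof is the only one we know that covers all three parameters. It
follows the proof for $l=0$ in \cite[Proposition 18]{BBDS15}, and both work by
reduction to other methods. The stability bound is imported from the one-step
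methods. The residual is compared with the residual for $r=1$ through the
monotonicity and the limit of an auxiliary function. The residual bound for the
iterated method with $r=1$ is then quoted, and a general criterion of Louis
\cite{L89} gives the rate.

Our aim is to prove the theorem without these reductions. In a suitable
variable $s\in(0,1]$ the filter is $1-(1-s^{2r})^m$, and Bernoulli's
inequality, used once for each of the exponents $l$, $m$ and $2r$, gives all
the required bounds. No function has to be maximized, and no result on another
regularization method is used.

Two points in the statement need care. First, the parameter is printed in
\cite[Theorem 3.5]{PW25} as $\alpha=(\delta/E)^{2m/(\sigma+1)}$. With this
choice the asserted rate is false when $m\ge2$ and the operator has infinite
dimensional range. We prove the theorem with
$\alpha=(\delta/E)^{2/(\sigma+1)}$. This is presumably what was intended, since
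it is the exponent given by the criterion that Pang and Wang apply
(\cite[Theorem 2.4]{PW25} with $\gamma=\frac12$). Second, for $l\ge1$ the
optimal order estimate can hold with a fixed constant only while $\delta/E$
stays bounded. This is no restriction as $\delta\to0$.

Section \ref{sec2} fixes the notation. Section \ref{sec3} contains the theorem
and its complete proof. Section \ref{sec4} justifies the two points above and
shows that the rate is best possible, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

We first describe the equation, and then define the two properties that the
theorem asserts.

\subsection{Fredholm integral equation of the first kind}
If the kernel is square integrable, the equation
$\int_a^bK(\tau,t)x(\tau)\,d\tau=y(t)$ is an instance of
\begin{equation*}
Kx=y,
\end{equation*}
with $K:X\to Y$ a compact linear operator between Hilbert spaces. Throughout,
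$K$ is any nonzero operator of this kind, $N(K)$ is its null space, and
$(\mu_j,x_j,y_j)$ is a singular system. Thus
\[
Kx_j=\mu_jy_j,\qquad K^*y_j=\mu_jx_j,\qquad
\|K\|=\mu_1\ge\mu_2\ge\dots>0,
\]
the $y_j$ are orthonormal, and the $x_j$ form an orthonormal basis of
$N(K)^\perp$. We write $T=K^*K$. The data $y^\delta$ satisfy
$\|Kx-y^\delta\|\le\delta$.

\subsection{Filter based methods and optimal order}
We use the terminology of \cite{BBDS15,PW25}.

\begin{definition}\label{def:filter}
The operators
\begin{equation}\label{eq:R}
R_\alpha v=\sum_j\frac{Q(\alpha,\mu_j)}{\mu_j}(v,y_j)x_j,
\qquad v\in Y,\quad\alpha>0,
\end{equation}
form a \emph{filter based regularization method} with filter function $Q$ if
\begin{enumerate}
\item[(a)] $\sup_j|Q(\alpha,\mu_j)|/\mu_j<\infty$ for each $\alpha$;
\item[(b)] $|Q(\alpha,\mu_j)|$ is bounded uniformly in $\alpha$ and $j$;
\item[(c)] $Q(\alpha,\mu_j)\to1$ as $\alpha\to0$, for each $j$.
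\end{enumerate}
\end{definition}

By orthonormality, the supremum in (a) equals $\|R_\alpha\|$. By dominated
convergence, (b) and (c) give $R_\alpha Kx\to x$ for all $x\in N(K)^\perp$.

\begin{definition}\label{def:order}
For $\sigma\ge0$ and $E>0$, let
$X_{\sigma,E}=\{T^{\sigma/2}z:\|z\|\le E\}$, where $T^0=I$, and let
\[
\mathcal F(\delta,\sigma,R_\alpha)
=\sup\{\|x-R_\alpha y^\delta\|:\ x\in X_{\sigma,E},\
\|Kx-y^\delta\|\le\delta\}.
\]
The method is of \emph{optimal order} under the a-priori assumption
$x\in X_{\sigma,E}$ if some choice $\alpha=\alpha(\delta,E)$ gives
\begin{equation}\label{eq:order}
\mathcal F(\delta,\sigma,R_\alpha)
\le c\,\delta^{\frac{\sigma}{\sigma+1}}E^{\frac1{\sigma+1}},
\end{equation}
with one constant $c$ on each bounded range of $\delta/E$.
\end{definition}

\section{Iterated Tikhonov regularization method}\label{sec3}

We now recall the iteration of \cite{PW25} and prove the theorem.

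\begin{definition}
Let $\alpha>0$ and $r\ge\frac12$, let $l\ge0$ be an integer, and put
$S=T+\alpha(I-T/\mu_1^2)^l$. The \emph{iterated fractional weighted Tikhonov
method} starts from $x^{0,\alpha,\delta}=0$ and solves
\begin{equation}\label{eq:iter}
S^rx^{n,\alpha,\delta}
=T^{r-1}K^*y^\delta+(S^r-T^r)x^{n-1,\alpha,\delta},\qquad n=1,2,\dots
\end{equation}
Here $T^{r-1}K^*$ denotes the bounded operator
$v\mapsto\sum_j\mu_j^{2r-1}(v,y_j)x_j$.
\end{definition}

The case $l=0$ is the iterated fractional method, the case $r=1$ is the
iterated weighted-II method, and together they give the standard Tikhonov
iteration. For $0<\mu\le\mu_1$ we set
\begin{equation}\label{eq:notation}
w=\Bigl(1-\frac{\mu^2}{\mu_1^2}\Bigr)^l,\qquad
d=\mu^2+\alpha w,\qquad
s=\frac{\mu}{\sqrt d},\qquad
q=s^{2r},
\end{equation}
with $w=1$ when $l=0$. The numbers $w$, $s$ and $q$ lie in $[0,1]$.

\begin{theorem}\label{thm:main}
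Let $K:X\to Y$ be a nonzero compact linear operator, let $r\ge\frac12$, and let
$l\ge0$ and $m\ge1$ be integers. Then \eqref{eq:iter} is uniquely solvable, and
$x^{m,\alpha,\delta}=R_\alpha y^\delta$ is a filter based regularization method
with filter function
\begin{equation*}
Q(\alpha,\mu)=1-(1-q)^m,\qquad
q=\left(\frac{\mu^2}{\mu^2+\alpha(1-\mu^2/\mu_1^2)^l}\right)^r.
\end{equation*}
For $0\le\sigma\le2m$ and all $\alpha,\delta,E>0$,
\begin{equation}\label{eq:error}
\mathcal F(\delta,\sigma,R_\alpha)
\le(2r\alpha)^{\sigma/2}E+m\sqrt\kappa\,\delta,
\qquad\kappa=\max\Bigl\{\frac1\alpha,\frac{l}{\mu_1^2}\Bigr\}.
\end{equation}
For these $\sigma$, the method is of optimal order under the a-priori
assumption $x\in X_{\sigma,E}$: the choice
\begin{equation}\label{eq:rule}
\alpha=\Bigl(\frac\delta E\Bigr)^{\frac2{\sigma+1}}
\end{equation}
gives \eqref{eq:order} with
$c=(2r)^{\sigma/2}+m\max\{1,\sqrt{l\alpha}/\mu_1\}$, which is bounded when
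$\delta/E$ is. In particular, for $\sigma=2m$ the error is
$\mathcal O(\delta^{\frac{2m}{2m+1}})$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Bernoulli's inequality states that $1-u^p\le p(1-u)$ for $0\le u\le1$ and real
$p\ge1$. Take $(u,p)$ to be $(1-\mu^2/\mu_1^2,\,l)$, then $(1-q,\,m)$, and then
$(s,\,2r)$. This gives the first inequality in each of the lines
\begin{align}
1&\le w+l\mu^2/\mu_1^2\le\kappa d,\label{eq:B1}\\
Q&\le mq\le ms\le m\sqrt\kappa\,\mu,\label{eq:B2}\\
1-q&\le2r(1-s)\le2r(1-s^2)=2r\alpha w/d\le2r\alpha/\mu^2.\label{eq:B3}
\end{align}
Line \eqref{eq:B1} is trivial for $l=0$, and the rest of \eqref{eq:B2} uses
$2r\ge1$ and \eqref{eq:B1}. Since $0\le1-q\le1$, line \eqref{eq:B3} yields, for
$0\le\sigma\le2m$,
\begin{equation}\label{eq:bias}
0\le1-Q=(1-q)^m\le(1-q)^{\sigma/2}\le(2r\alpha)^{\sigma/2}\mu^{-\sigma}.
\end{equation}

The operator $S$ equals $\alpha I$ on $N(K)$ and multiplies $x_j$ by
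$d(\mu_j)\ge1/\kappa$. So $S$ is invertible, and the iterates are uniquely
defined and lie in $N(K)^\perp$. Fix $j$, take $\mu=\mu_j$, and put
$b=(y^\delta,y_j)/\mu_j$ and $a_n=(x^{n,\alpha,\delta},x_j)$. After division by
$d^r$, the $x_j$-component of \eqref{eq:iter} is $a_n=qb+(1-q)a_{n-1}$, that
is,
\[
b-a_n=(1-q)(b-a_{n-1}).
\]
As $a_0=0$, we get $a_m=Qb$, which is \eqref{eq:R}. Conditions (a), (b) and (c)
follow from \eqref{eq:B2}, from $0\le Q\le1$ and from \eqref{eq:B3},
respectively.

Finally, let $x=T^{\sigma/2}z$ with $\|z\|\le E$. Then
\[
x-R_\alpha y^\delta=(I-R_\alpha K)T^{\sigma/2}z+R_\alpha(Kx-y^\delta).
\]
The operator applied to $z$ multiplies $x_j$ by
$(1-Q(\alpha,\mu_j))\mu_j^\sigma$. On $N(K)$ it is $0$ if $\sigma>0$ and $I$ if
$\sigma=0$. By \eqref{eq:bias} its norm is at most $(2r\alpha)^{\sigma/2}$, and
by \eqref{eq:B2} we have $\|R_\alpha\|\le m\sqrt\kappa$. This proves
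\eqref{eq:error}. Under \eqref{eq:rule}, both $\alpha^{\sigma/2}E$ and
$\delta/\sqrt\alpha$ equal
$\delta^{\frac\sigma{\sigma+1}}E^{\frac1{\sigma+1}}$, which gives
\eqref{eq:order} with the stated constant.
\end{proof}

\begin{remark}
The splitting into approximation error and data error is classical
\cite{EHN96,L89}. The bound $Q\le mq$ appears in \cite[(5.7)]{BBDS15} and in
\cite{PW25}. The bound $1-q\le2r(1-s^2)$ is a weaker, one-sided form of
\cite[(3.7)--(3.8)]{BBDS15}, which is obtained there from the function
$((t+1)^r-t^r)/(t+1)^{r-1}$. Lowering an exponent as in \eqref{eq:bias} is a
familiar device for the ordinary Tikhonov filter.

The saving comes from \eqref{eq:B1} and from the order of the steps. Line
\eqref{eq:B1} and $0\le w\le1$ are all that the proof needs to know about the
weight, so they replace the theory of the weighted-II method. Lowering $m$ to
$\sigma/2$ \emph{before} estimating $1-q$ makes the crude bound \eqref{eq:B3}
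sufficient, so the residual estimate for the iterated method with $r=1$ is not
needed either.
\end{remark}

\section{Sharpness and an example}\label{sec4}

This section explains the form of Theorem \ref{thm:main} and is not used in its
proof. We keep the same $r$, $l$, $m$ and $R_\alpha$. The test data in part
(ii) below are adapted from the classical saturation argument; see
\cite[Proposition 5.3]{EHN96} and \cite[Proposition 13]{BBDS15}. Saturation for
operator dependent penalties is studied in \cite{BD17}.

\begin{theorem}\label{thm:sharp}
Suppose that $K$ has infinite dimensional range.
\begin{enumerate}
\item[(i)] Let $E>0$ and $\alpha=(\delta/E)^{\frac{2m}{2m+1}}$. For every
$x\in X$ there are noise levels $\delta\to0$ and data with
$\|Kx-y^\delta\|=\delta$ such that
\[
\|x-R_\alpha y^\delta\|\ge2^{-r}E^{\frac m{2m+1}}\delta^{\frac{m+1}{2m+1}}.
\]
For $m\ge2$ this error is not $\mathcal O(\delta^{\frac{2m}{2m+1}})$.
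\item[(ii)] Suppose that $(x,x_k)\ne0$ for some $k$ with $w(\mu_k)>0$. Then
there are $c>0$, noise levels $\delta\to0$ and data with
$\|Kx-y^\delta\|=\delta$ such that
\[
\inf_{\alpha>0}\|x-R_\alpha y^\delta\|\ge c\,\delta^{\frac{2m}{2m+1}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\mu_j\to0$. If $\alpha\le\mu^2$, then $s^2\ge\frac12$, and hence
\begin{equation}\label{eq:lower}
Q(\alpha,\mu)\ge q\ge2^{-r}.
\end{equation}

(i) For each $j$, choose $\delta$ so that $\alpha=\mu_j^2$. By
\eqref{eq:lower}, the reconstructions from the two data $Kx\pm\delta y_j$ are
at distance at least $2\cdot2^{-r}\delta/\sqrt\alpha$ from each other. One of
them is therefore at distance at least $2^{-r}\delta/\sqrt\alpha$ from $x$,
which is the stated bound.

(ii) For $j>k$, write $(x,x_j)=\theta|(x,x_j)|$ with $|\theta|=1$, and take
$\delta=\mu_j^{2m+1}$ and $y^\delta=Kx-\theta\delta y_j$. The error
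$e=x-R_\alpha y^\delta$ satisfies
\begin{align*}
|(e,x_j)|&=(1-Q(\alpha,\mu_j))\,|(x,x_j)|+Q(\alpha,\mu_j)\,\mu_j^{2m},\\
|(e,x_k)|&=(1-Q(\alpha,\mu_k))\,|(x,x_k)|.
\end{align*}
If $\alpha\le\mu_j^2$, the first line and \eqref{eq:lower} give
$\|e\|\ge2^{-r}\mu_j^{2m}$. If $\alpha>\mu_j^2$, then at $\mu=\mu_k$ we have
\[
1-q\ge1-s\ge\frac{1-s^2}2=\frac{\alpha w}{2(\mu_k^2+\alpha w)}
\ge\frac{\mu_j^2w}{2(\mu_k^2+\mu_j^2w)}\ge\frac{w\mu_j^2}{4\mu_k^2},
\]
and the second line gives
$\|e\|\ge\bigl(w(\mu_k)/(4\mu_k^2)\bigr)^m|(x,x_k)|\,\mu_j^{2m}$. Since
$\mu_j^{2m}=\delta^{\frac{2m}{2m+1}}$, the claim follows.
\end{proof}

Part (i) concerns the parameter printed in \cite[Theorem 3.5]{PW25}, at
$\sigma=2m$. The same exponent is printed in the arXiv version of
\cite[Proposition 18]{BBDS15}. It agrees with \eqref{eq:rule} for $m=1$, and in
general it gives the correct value of $\alpha^m$ rather than of $\alpha$.

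Part (ii) applies to $x=E\mu_k^\sigma x_k\in X_{\sigma,E}$ whenever
$\mu_k<\mu_1$. So no parameter choice, even one that depends on the data, and
no larger $\sigma$ improves the worst-case rate $\delta^{2m/(2m+1)}$.

\begin{remark}
For $l\ge1$ we have $Q(\alpha,\mu_1)=1$ for every $\alpha$. This has two
consequences. First, $x=0$ and $y^\delta=\delta y_1$ give the error
$\delta/\mu_1$, so \eqref{eq:order} cannot hold with a fixed constant as
$\delta/E\to\infty$. Second, $R_\alpha Kx_1=x_1$, so by \eqref{eq:B2} the
solution $x_1$ is recovered with error $\mathcal O(\delta^{1-\varepsilon})$
when $\alpha=\delta^{2\varepsilon}$ and $0<\varepsilon<1$. The condition
$w(\mu_k)>0$ in (ii) therefore cannot be dropped. The same exception is needed
in the one-step saturation statement \cite[Theorem 3.3]{PW25}.
\end{remark}

\begin{example}
On $L^2(0,1)$, the kernel $\pi^2(\min\{\tau,t\}-\tau t)$ has singular values
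$\mu_j=j^{-2}$. Take $m=l=2$, $r=1$, $\sigma=4$, $E=1$ and $\delta=10^{-5n}$
with an integer $n\ge1$. The rule \eqref{eq:rule} gives $\alpha=10^{-2n}$, and
by Theorem \ref{thm:main} the worst-case error is at most $6\cdot10^{-4n}$. The
printed rule gives $\alpha=10^{-4n}=\mu_j^2$ with $j=10^n$, and by the proof of
Theorem \ref{thm:sharp}(i) the worst-case error is at least
$\frac12\cdot10^{-3n}$.
\end{example}

\section{Conclusion}\label{sec5}

The order optimality of the iterated fractional weighted Tikhonov method, for
$r\ge\frac12$, $0\le\sigma\le2m$ and bounded $\delta/E$, follows from a scalar
recursion and three uses of Bernoulli's inequality. It is attained with
$\alpha=(\delta/E)^{2/(\sigma+1)}$. For compact operators with infinite
dimensional range, the resulting rate $\delta^{2m/(2m+1)}$ is the best
worst-case rate that $m$ steps of the method can give.

\end{document}
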